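\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round,authoryear]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathcal{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\Hs}{\mathbf{H}^\star}
\newcommand{\R}{\mathbb{R}}

\title{A short proof of null forgetting in continual learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A neural network trained on one task after another tends to lose what it learned first. The null-forgetting theorem of Lanzillotta, Singh, Grewe and Hofmann describes when this is avoided. To second order, the forgetting of a learner that has so far forgotten nothing is a quadratic form in its latest update, given by the Hessians of the old tasks. Existing derivations go through a recursion over the tasks, whose cross term the original proof removes by induction and contradiction. We prove the theorem in four sentences, from the fact that a non-negative polynomial has zero gradient wherever it vanishes. The proof needs zero forgetting at the preceding task only. The same argument also accounts for the Taylor remainder, with a bound that does not grow with the number of tasks.
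\end{abstract}

\section{Introduction and motivation}

In \emph{continual learning} a model meets its tasks in sequence, and fitting a new one can undo the fit to the old ones. This is known as \emph{catastrophic forgetting} \citep{mccloskey}. \emph{Parameter isolation} methods counter it by restricting the directions in which the parameters may move, which raises the question of which directions are safe.

\citet{source} answer this question under a quadratic approximation of the losses. Their main result has two parts: a formula for the forgetting caused by an update (their Theorem 1), and the resulting necessary and sufficient condition for never forgetting (their Theorem 2). They expand each loss around its own minimum, derive a recursion for the average forgetting, and then argue that a cross term in the recursion is zero.

In this work we expand the \emph{sum} of the old quadratic losses around the \emph{previous iterate}. The sum is non-negative everywhere, and the hypothesis says that it is zero at that point. The point is therefore a minimiser, so the expansion has neither a constant nor a linear term. The term that remains is the claimed formula.

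We first fix notation and discuss earlier work (Section \ref{sec:rw}). Section \ref{sec:geom} states the two parts of the theorem and a version that keeps the remainder. Section \ref{sec:methods} records the guarantees for two algorithms. Appendix \ref{app:proofs} contains all proofs, none of which relies on a result from the works cited.

\subsection{Preliminaries}

There are $T$ tasks, with losses $\cL_1,\dots,\cL_T:\R^P\to\R$. An arbitrary algorithm ends task $t$ with parameters $\theta_t$, and $\Delta_t=\theta_t-\theta_{t-1}$ is its update. The \emph{forgetting} on a task $o\le t$ and the \emph{average forgetting} are
\[
\E_o(t)=\cL_o(\theta_t)-\cL_o(\theta_o),\qquad \E(t)=\frac1t\sum_{o=1}^t\E_o(t).
\]
In particular $\E_t(t)=0$ and $\E(1)=0$. We write $\Hs_o=\nabla^2\cL_o(\theta_o)$. In statements involving $\Delta_t$ we take $2\le t\le T$.

\section{Related work}\label{sec:rw}

\paragraph{Parameter isolation}
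Orthogonal Gradient Descent \citep[OGD;][]{ogd} keeps the updates orthogonal to the output gradients of old samples. Gradient Projection Memory \citep[GPM;][]{gpm} and the method of \citet{wang} keep them orthogonal to old activations, layer by layer. \citet{peng} study an idealised learner that avoids forgetting by remaining a minimiser of all past losses, a viewpoint that our proof shares.

\paragraph{Quadratic models of forgetting}
Second-order expansions are used by \citet{mirzadeh} to relate forgetting to curvature and by \citet{yin} to analyse regularisation methods. The idea closest to ours is in the note of \citet{huszar} on elastic weight consolidation. He expands an accumulated objective at the latest solution, where its first-order term vanishes, and obtains a single penalty with the summed curvatures. There the latest solution is a minimiser because the algorithm has optimised that objective. We use the same change of centre. Our observation is that zero forgetting forces minimality, whatever the algorithm.

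\paragraph{The null-forgetting theorem}
The result of \citet{source} reappears in \citet[Theorem 4.1]{local} and in \citet[Theorem 3.3]{lu}. Both reach it through the recursion for the average forgetting. \citet[Theorem 1 and Corollary 1]{stork} proves the two-task case for linear models by direct substitution. In that case there is no cross term, which first appears with the third task. We know of no earlier proof for arbitrarily many tasks that avoids the recursion.

\section{The loss geometry at the previous iterate}\label{sec:geom}

We adopt the two assumptions of \citet{source}.

\begin{assumption}\label{a1}
For every task $o$, $\|\nabla\cL_o(\theta_o)\|\le\epsilon$ and $\Hs_o\succeq0$.
\end{assumption}

\begin{assumption}\label{a2}
For all tasks $i,j$, $\|\theta_i-\theta_j\|<\delta$.
\end{assumption}

Define the quadratic model of task $o$, and the largest error of these models at the iterates, by
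\[
Q_o(\theta)=\tfrac12(\theta-\theta_o)^\top\Hs_o(\theta-\theta_o),\qquad
\rho=\max_{o\le t\le T}\,\bigl|\E_o(t)-Q_o(\theta_t)\bigr|.
\]
By Assumption \ref{a1}, $Q_o\ge0$ on all of $\R^P$. If the Hessians are $M$-Lipschitz in operator norm on the convex hull of the iterates, Taylor's theorem gives $\rho\le\epsilon\delta+M\delta^3/6$.

\citet{source} treat this error as negligible and drop it from their theorems and proofs. Their equalities thus refer to the \emph{quadratic regime}, in which
\[
\E_o(t)=Q_o(\theta_t)\qquad\text{for all }o\le t.
\]
We state the result first in that same sense, and restore the error afterwards.

\begin{theorem}[Null forgetting]\label{t1}
Under Assumptions \ref{a1}--\ref{a2}, in the quadratic regime,
\[
\E(t-1)=0\quad\Longrightarrow\quad
\E(t)=q_t:=\frac12\,\Delta_t^\top\Bigl(\frac1t\sum_{o=1}^{t-1}\Hs_o\Bigr)\Delta_t .
\]
\end{theorem}

The original statement assumes $\E(1)=\dots=\E(t-1)=0$, and we need only the last of these equalities. Intuitively, a learner that has forgotten nothing sits at the bottom of the summed old losses. The slope there is zero, so only curvature contributes to the cost of the next move.

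\begin{theorem}[Null-forgetting constraint]\label{t2}
Under Assumptions \ref{a1}--\ref{a2}, in the quadratic regime, consider the conditions
\[
(N_t):\ \ \E_o(t)=0\ \text{ for all }o<t,
\qquad\qquad
(C_t):\ \ \Delta_t^\top\Bigl(\sum_{o=1}^{t-1}\Hs_o\Bigr)\Delta_t=0 .
\]
\begin{enumerate}
\item[(a)] If $\E(t-1)=0$, then $(N_t)$ holds if and only if $(C_t)$ does.
\item[(b)] For every $n\le T$, conditions $(N_2),\dots,(N_n)$ all hold if and only if $(C_2),\dots,(C_n)$ all do.
\end{enumerate}
\end{theorem}

Part (b) is Theorem 2 of \citet{source}. Their statement leaves the quantifier over $t$ implicit, and their proof imposes the conditions at every task. Part (a) is the version for a single update. Some hypothesis on the past is unavoidable there (Appendix \ref{app:disc}).

Outside the quadratic regime, the same reasoning gives the following bounds on the true forgetting.

\begin{corollary}[Null forgetting with remainder]\label{c1}
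Under Assumptions \ref{a1}--\ref{a2}, for any value of $\rho$:
\begin{enumerate}
\item[(i)] if $\E(t-1)=0$, then $|\E(t)-q_t|\le2\rho+2\sqrt{\rho\,q_t}$;
\item[(ii)] if $\E(t-1)=\E(t)=0$, then $q_t\le4\rho$;
\item[(iii)] if $(C_2),\dots,(C_t)$ hold, then $|\E_o(t)|\le\rho$ for all $o\le t$.
\end{enumerate}
\end{corollary}

Item (i) extends Theorem \ref{t1}, and items (ii) and (iii) extend the two directions of Theorem \ref{t2}. Appendix \ref{app:disc} shows that the square-root term is necessary, up to a constant factor.

\section{Guarantees for parameter isolation methods}\label{sec:methods}

For completeness we include the two applications treated in detail by \citet{source}. We claim no novelty for the arguments behind this section. Here $\cL_o$ is an average, over a finite dataset $D_o$, of losses that depend on $\theta$ through the network output $f_\theta(x)$.

\subsection{Orthogonal Gradient Descent}

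Let $J_{o,x}$ be the Jacobian of $f_\theta(x)$ with respect to $\theta$ at $\theta_o$. OGD enforces $J_{o,x}\Delta_t=0$ for all $o<t$ and $x\in D_o$. \citet{source} identify the Hessian with its Gauss--Newton part,
\begin{equation}\label{eq:gn}
\Hs_o=\frac1{|D_o|}\sum_{x\in D_o}J_{o,x}^\top A_{o,x}J_{o,x},
\end{equation}
where $A_{o,x}$ is the Hessian of the sample loss with respect to the output. This is exact when each sample loss has zero gradient with respect to the output at $\theta_o$. We make it an explicit hypothesis.

\begin{corollary}[Guarantee for OGD]\label{c2}
Under Assumptions \ref{a1}--\ref{a2} and Equation \ref{eq:gn}, OGD satisfies $(C_t)$ and $|\E(t)|\le\rho$ for every $t$. In the quadratic regime it never forgets.
\end{corollary}

\subsection{Gradient Projection Memory}

Consider a network with layers $x^{l+1}=\sigma_l\bigl((W^l)^\top x^l\bigr)$, input $x^0=x$ and arbitrary activation functions $\sigma_l$. Let $V_o$ be the linear space of weight changes $u=(U^l)_l$ with $(U^l)^\top x^l=0$ for all layers $l$ and all $x\in D_o$, where the $x^l$ are computed at $\theta_o$. The GPM constraint places every optimisation step after task $o$ in $V_o$.

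\begin{theorem}[Guarantee for GPM]\label{t3}
The loss $\cL_o$ is constant on $\theta_o+V_o$, so the GPM constraint gives $\E_o(t)=0$ exactly. If $\cL_o$ is twice differentiable at $\theta\in\theta_o+V_o$, then for every $u\in V_o$
\[
\nabla\cL_o(\theta)^\top u=0,\qquad u^\top\nabla^2\cL_o(\theta)\,u=0,\qquad u^\top B\,u=0,
\]
where $B$ is the layer-wise block-diagonal part of $\nabla^2\cL_o(\theta)$.
\end{theorem}

This covers Theorems 4 and 5 and Corollary 2 of \citet{source}, without requiring ReLU activations or a block-diagonal Hessian. The constancy of the loss is known \citep[Lemma 1]{wang}; see also \citet[Theorem 4]{oceans}. \citet{source} likewise note, within their proof, that the activations do not change.

\section{Conclusion}

The null-forgetting theorem is the first-order optimality condition for the sum of the old quadratic losses at the previous iterate. Proved this way, it is no harder for $T$ tasks than for two, it needs a weaker hypothesis on the past, and it extends to the true losses with an explicit error.

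\begin{thebibliography}{99}

\bibitem[Farajtabar et~al.(2020)]{ogd}
M.~Farajtabar, N.~Azizan, A.~Mott and A.~Li. Orthogonal gradient descent for continual learning. \emph{AISTATS}, 2020.

\bibitem[Husz\'ar(2017)]{huszar}
F.~Husz\'ar. On quadratic penalties in elastic weight consolidation. arXiv:1712.03847, 2017.

\bibitem[Lanzillotta and Hofmann(2026)]{oceans}
G.~Lanzillotta and T.~Hofmann. Flat oceans: vast convex invariance at the end of training. arXiv:2611.35280, 2026.

\bibitem[Lanzillotta et~al.(2023)]{source}
G.~Lanzillotta, S.~P. Singh, B.~F. Grewe and T.~Hofmann. Towards guarantees for parameter isolation in continual learning. arXiv:2310.01165, 2023.

\bibitem[Lanzillotta et~al.(2024)]{local}
G.~Lanzillotta, S.~P. Singh, B.~F. Grewe and T.~Hofmann. Local vs global continual learning. \emph{CoLLAs}, 2024. arXiv:2407.16611.

\bibitem[Lu et~al.(2026)]{lu}
Y.~Lu, Y.~Guo, Z.~Xu, S.~Zhang, Y.~Huo, S.~Chen, S.~Wu, C.~Zhu and R.~Wang. Zero-forgetting CISS via dual-phase cognitive cascades. arXiv:2603.13874, 2026.

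\bibitem[McCloskey and Cohen(1989)]{mccloskey}
M.~McCloskey and N.~J. Cohen. Catastrophic interference in connectionist networks: the sequential learning problem. \emph{Psychology of Learning and Motivation}, 24:109--165, 1989.

\bibitem[Mirzadeh et~al.(2020)]{mirzadeh}
S.~I. Mirzadeh, M.~Farajtabar, R.~Pascanu and H.~Ghasemzadeh. Understanding the role of training regimes in continual learning. \emph{NeurIPS}, 2020.

\bibitem[Peng et~al.(2023)]{peng}
L.~Peng, P.~Giampouras and R.~Vidal. The ideal continual learner: an agent that never forgets. \emph{ICML}, 2023. arXiv:2305.00316.

\bibitem[Saha et~al.(2021)]{gpm}
G.~Saha, I.~Garg and K.~Roy. Gradient projection memory for continual learning. \emph{ICLR}, 2021.

\bibitem[St\"ork(2026)]{stork}
J.~St\"ork. Interference and retention in continual learning. arXiv:2607.09202, 2026.

\bibitem[Wang et~al.(2021)]{wang}
S.~Wang, X.~Li, J.~Sun and Z.~Xu. Training networks in null space of feature covariance for continual learning. \emph{CVPR}, 2021.

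\bibitem[Yin et~al.(2020)]{yin}
D.~Yin, M.~Farajtabar, A.~Li, N.~Levine and A.~Mott. Optimization and generalization of regularization-based continual learning: a loss approximation viewpoint. arXiv:2006.10974, 2020.

\end{thebibliography}

\appendix

\section{Proofs and further discussion}

\subsection{Proofs}\label{app:proofs}

The first two subsections are the entire proof of the main result.

\subsubsection{Theorem \ref{t1}}

\emph{Claim: in the quadratic regime, $\E(t-1)=0$ implies $\E(t)=q_t$.}

\begin{proof}
The function $F=Q_1+\dots+Q_{t-1}$ is a non-negative quadratic polynomial on $\R^P$ with Hessian $\sum_{o<t}\Hs_o$. By hypothesis, $F(\theta_{t-1})=(t-1)\,\E(t-1)=0$. Hence $\theta_{t-1}$ minimises $F$, and $\nabla F(\theta_{t-1})=0$. Using $\E_t(t)=0$ and then expanding $F$ at $\theta_{t-1}$, we obtain
\[
t\,\E(t)=F(\theta_{t-1}+\Delta_t)=\frac12\,\Delta_t^\top\Bigl(\sum_{o<t}\Hs_o\Bigr)\Delta_t .\qedhere
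\]
\end{proof}

\subsubsection{Theorem \ref{t2}}

\emph{Claim: in the quadratic regime, $(N_t)$ and $(C_t)$ are equivalent (a) at a single task with $\E(t-1)=0$, and (b) when imposed at all tasks up to $n$.}

\begin{proof}
Each $\E_o(t)$ is non-negative, so $(N_t)$ says exactly that $\E(t)=0$. Theorem \ref{t1} now gives (a). For (b), consider the first $t\le n$, if there is one, at which $(N_t)$ or $(C_t)$ fails. Then $\E(t-1)=0$, so by (a) both fail.
\end{proof}

\subsubsection{Corollary \ref{c1}}

\begin{proof}
With $F$ as above, write
\[
p(\lambda)=\tfrac1t\,F(\theta_{t-1}+\lambda\Delta_t)=a+b\lambda+q_t\lambda^2 .
\]
Since $p\ge0$ on $\R$, we have $a\ge0$ and $b^2\le4aq_t$. The definition of $\rho$ gives $|\E(t)-p(1)|\le\rho$, and also $a\le\rho$ when $\E(t-1)=0$. Therefore
\[
|\E(t)-q_t|\le\rho+a+|b|\le2\rho+2\sqrt{\rho\,q_t},
\]
which is (i). In case (ii), both $p(0)$ and $p(1)$ are at most $\rho$, so $q_t=2p(0)+2p(1)-4p(\tfrac12)\le4\rho$. For (iii), apply Theorem \ref{t2}(b) to the same iterates with the losses $Q_o$ in place of $\cL_o$. It gives $Q_o(\theta_t)=0$, and hence $|\E_o(t)|\le\rho$.
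\end{proof}

\subsubsection{Corollary \ref{c2}}

\begin{proof}
Equation \ref{eq:gn} and $J_{o,x}\Delta_t=0$ give $\Hs_o\Delta_t=0$ for all $o<t$. So every $(C_t)$ holds, and Corollary \ref{c1}(iii) applies.
\end{proof}

\subsubsection{Theorem \ref{t3}}

\begin{proof}
Fix $u\in V_o$ and $x\in D_o$, and compare the forward passes at $\theta_o$ and $\theta_o+u$. They start from the same input. If they agree at layer $l$, they agree at layer $l+1$, because $(W^l+U^l)^\top x^l=(W^l)^\top x^l$. So the outputs agree, and $\cL_o$ is constant on $\theta_o+V_o$. Under the GPM constraint this set contains all later iterates.

Differentiating the constant function $\lambda\mapsto\cL_o(\theta+\lambda u)$ once and twice gives the first two identities. Each single-layer component of $u$ also lies in $V_o$. Summing the second identity over these components gives the third.
\end{proof}

\subsection{Further discussion}\label{app:disc}

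\subsubsection{Comparison with the recursive proof}

\citet{source} first derive
\[
t\,\E(t)=(t-1)\,\E(t-1)+t\,q_t+v^\top\Delta_t,\qquad v=\sum_{o<t}\Hs_o(\theta_{t-1}-\theta_o).
\]
They then argue that $v=0$ by an induction with two base cases. The second base case uses the fact that $z^\top Hz=0$ implies $Hz=0$ for $H\succeq0$. The induction step splits each $\theta_{t-1}-\theta_o$ into updates and seeks a contradiction with the recursion at time $t-1$.

The proof of Theorem \ref{t1} uses none of these steps. The vector $v$ is $\nabla F(\theta_{t-1})$, a gradient at a minimum, so it is zero and never has to be computed.

\subsubsection{The hypothesis on the past is needed}

Take $P=1$, $\cL_1(x)=x^2/2$ and $\cL_2=\cL_3=0$, and let $s>0$ be small. For $(\theta_1,\theta_2,\theta_3)=(0,s,s)$, condition $(C_3)$ holds and $(N_3)$ fails. For $(0,s,0)$, condition $(N_3)$ holds and $(C_3)$ fails. Both sequences satisfy the assumptions with $\rho=0$. So neither direction of Theorem \ref{t2} holds for an isolated $t$ with an unrestricted past.

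\subsubsection{The size of the remainder}

Take $P=2$, $\cL_1(x,y)=\tfrac12(y^2-x^3)$ and $\cL_2=\cL_3=0$. For $0<s<1$ let
\[
\theta_1=(0,0),\qquad\theta_2=(s^2,s^3),\qquad\theta_3=(s^2,s^3+s^2).
\]
The assumptions hold with $\epsilon=0$, $\delta=3s^2$ and $\Hs_1=\operatorname{diag}(0,1)$. Moreover $\E(1)=\E(2)=0$, $\rho=s^6/2$ and $q_3=s^4/6$, while
\[
\E(3)-q_3=\frac{s^5}{3}=\frac{2}{\sqrt3}\sqrt{\rho\,q_3}.
\]
Thus the equality in Theorem \ref{t1} can fail for the true losses. The discrepancy can have order $\delta^{5/2}$ although $\rho$ has order $\delta^3$, so the square root in Corollary \ref{c1}(i) cannot be removed.

In this example $\theta_1$ satisfies Assumption \ref{a1} without being a minimum. Suppose instead that each $\theta_o$ minimises $\cL_o$ on an open convex set that contains all the iterates, and that the Hessians are $M$-Lipschitz there. If $\E(t-1)=0$, the proof of Theorem \ref{t1} applies directly to $\sum_{o<t}(\cL_o-\cL_o(\theta_o))$. With the Lagrange remainder it gives
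\[
t\,\E(t)=\frac12\,\Delta_t^\top\Bigl(\sum_{o<t}\nabla^2\cL_o(\xi)\Bigr)\Delta_t
\]
for some $\xi$ on the segment from $\theta_{t-1}$ to $\theta_t$. Since $\|\xi-\theta_o\|<\delta$ for every $o$, the error improves to $|\E(t)-q_t|\le\tfrac12M\delta\|\Delta_t\|^2$.

\end{document}
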